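\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\allowdisplaybreaks

\begin{document}

\title[Two-sided concentration of the regularized Laplacian]{Two-Sided Concentration Inequalities for the Regularized Laplacian Matrix of Erd\H{o}s--R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the order of the spectral norm deviation of the $\tau$-regularized Laplacian matrix, for every $\tau\ge1$ and every inhomogeneous Erd\H{o}s--R\'enyi graph with $n^{-1}\le\max p_{ij}\le n^{-\varepsilon}$. In mean square, it is comparable to the largest row norm of the normalized adjacency matrix plus an explicit rank-two term. For arbitrary edge probabilities, the upper bound holds with an extra factor whose order is optimal. We deduce an explicit inequality that strengthens those of Le, Levina and Vershynin and of Chen, Hu and Li, and that improves as the minimal expected degree grows. For $G(n,d/n)$ with $1\le d\le(\frac12-\varepsilon)\log n$ this inequality is sharp at every $\tau\ge1$. In that range, the rate $d^{-1/2}$ is achieved exactly when $\tau$ is at least of order $\min\{d,\sqrt{\log n}\}$.
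\end{abstract}

\maketitle

\section{Introduction}

The inhomogeneous Erd\H{o}s--R\'enyi graph has vertices $1,\dots,n$, and each pair $ij$ with $i\neq j$ is an edge independently with probability $p_{ij}$. Equal probabilities give the homogeneous graph $G(n,p)$. Let $A$ be the adjacency matrix, $d_i=\sum_jA_{ij}$ the degrees, and $D=\operatorname{diag}(d_i)$. The normalized Laplacian matrix is $\cL(A)=I-D^{-1/2}AD^{-1/2}$, and the same formula defines it for weighted graphs. We study its concentration in the spectral norm $\|\cdot\|$.

The norm of a centered matrix with independent entries, such as $A-\E A$, is closely tied to its largest row and column norms. Seginer \cite{Seg} proved that they are comparable in expectation for identically distributed entries, and comparable up to a factor $\log^{1/4}n$ for a fixed matrix with random signs. Inhomogeneous entries are treated in \cite{BvH,BBK,LvHY}. Recently Meller \cite{Mel}, extending an argument of Fang, obtained two-sided estimates for entries with regularly growing moments.

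These results do not apply directly to the Laplacian matrix. The normalization makes its entries dependent, and it magnifies the rows of low degree vertices. If the minimal expected degree $\delta$ is at least $C\log n$, there are no such vertices, and Oliveira \cite{Oli} proved a bound of order $\sqrt{\log n/\delta}$. Hoffman, Kahle and Paquette \cite{HKP} showed that the nonzero eigenvalues for the giant component of $G(n,d/n)$ are $1+O(d^{-1/2})$ when $d\ge(\frac12+\varepsilon)\log n$, and that the constant $\frac12$ cannot be lowered.

Sparser graphs need regularization. For $\tau>0$ put
\[
A_\tau=A+\frac{\tau}{n}\mathbf 1\mathbf 1^{\top},\qquad
\cE_\tau=\|\cL(A_\tau)-\cL(\E A_\tau)\|.
\]
For the variant in which only the degrees are regularized, Qin and Rohe \cite{QR} obtained the rate $\sqrt{\log n/(\delta+\tau)}$ when $\delta+\tau\ge C\log n$; see also \cite{JY}. Le, Levina and Vershynin \cite{LLV} proved a bound that is useful for bounded expected degrees, and asked whether its dependence on $\tau$ can be improved. Their bound is the following one with exponent $5/2$ in place of $1/2$.

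\begin{theorem}[Chen, Hu and Li {\cite[Theorem 2.1]{CHL}}]\label{thm:old}
Let $d=\max_{i,j}np_{ij}$, $\tau>0$ and $r\ge1$. With probability at least $1-e^{-r}$,
\begin{equation}\label{eq:old}
\cE_\tau\le\frac{Cr^2}{\sqrt\tau}\Big(1+\frac d\tau\Big)^{1/2}.
\end{equation}
\end{theorem}

This can be far from the truth, even for homogeneous graphs. For $d=\frac13\log n$ and $\tau=\sqrt{\log n}$, the right side of \eqref{eq:old} is at least a constant, and $\tau^{-1/2}=(\log n)^{-1/4}$. We shall see that $\cE_\tau$ has order $(\log n)^{-1/2}$.

In Section 2, Theorem \ref{thm:main} and Corollary \ref{cor:ms} identify the order of $\cE_\tau$ for each individual sparse model. Theorem \ref{thm:explicit} turns this into an explicit inequality that implies \eqref{eq:old}. The proof dominates $A-\E A$ by a diagonal matrix. Alt, Ducatez and Knowles \cite[Proposition 6.1]{ADK} obtained such a domination for $G(n,p)$ from the nonbacktracking matrix. We obtain it by symmetrizing with a quadratic offset, in the spirit of \cite{LRS}. The main new step is a resampling that moves edges while keeping low degrees low. Splitting edges into parts with few entries per row or column is an idea of \cite{LLV}, and a separate treatment of low degree vertices appears in \cite{HKP}. In Section 3, we compute the rate for homogeneous graphs and show that the extra factor in Theorem \ref{thm:main} is necessary.

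We use the following notation. Throughout, $n\ge2$, $\bar A=\E A$, $\bar d_i=\E d_i$ and $\delta=\min_i\bar d_i$. The letters $C,c$ denote positive absolute constants that may change between lines. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. A subscript $\varepsilon$ allows dependence on $\varepsilon$. A graph is \emph{$\nu$-orientable} if its edges can be oriented with all out-degrees at most $\nu$. ``With high probability'' means with probability tending to one as $n\to\infty$.

\section{Main result}

\subsection{A two-sided inequality for the regularized Laplacian matrix}

For $\tau\ge1$ let $v_i=d_i+\tau$ and $w_i=\bar d_i+\tau$, and define
\[
M_{ij}=\frac{A_{ij}}{\sqrt{v_iv_j}},\qquad (M_0)_{ij}=\frac{p_{ij}}{\sqrt{w_iw_j}},\qquad
u_i=\sqrt{\frac{\tau}{nv_i}},\qquad (u_0)_i=\sqrt{\frac{\tau}{nw_i}},
\]
where $p_{ii}=0$. Then $\cL(A_\tau)=I-M-uu^\top$ and $\cL(\E A_\tau)=I-M_0-u_0u_0^\top$. Put
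\[
R_\tau^2=\max_i\sum_j\frac{A_{ij}}{v_iv_j},\qquad
\sigma_\tau^2=\max_i\sum_j\frac{p_{ij}}{w_iw_j},\qquad
S_\tau=\|uu^\top-u_0u_0^\top\|.
\]
Thus $R_\tau$ is the largest row norm of $M$, and $R_\tau,\sigma_\tau\le\tau^{-1/2}$. The term $S_\tau\asymp\|u-u_0\|_2\|u+u_0\|_2$ depends on the graph only through its degrees. For $r\ge1$ set
\[
d=\max\{1,\max_{i,j}np_{ij}\},\qquad \ell=r+\log n,\qquad \kappa=\frac{\ell}{\log(en/d)}\ge1 .
\]
Note that $\kappa\lesssim1/\varepsilon$ when $d\le n^{1-\varepsilon}$ and $r\lesssim\log n$.

\begin{theorem}\label{thm:main}
For any edge probabilities and any $r\ge1$, the following holds with probability at least $1-e^{-r}$, simultaneously for all $\tau\ge1$:
\begin{equation}\label{eq:upper}
|\cE_\tau-S_\tau|\le\|M-M_0\|\le C\kappa^{1/4}(R_\tau+\sigma_\tau).
\end{equation}
If $d\ell\le cn$, then on the same event
\begin{equation}\label{eq:lower}
\cE_\tau\ge\tfrac12R_\tau .
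\end{equation}
\end{theorem}

In the sparse case this says $\cE_\tau+\sigma_\tau\asymp_\varepsilon R_\tau+S_\tau+\sigma_\tau$. In mean square the term $\sigma_\tau$ disappears.

\begin{corollary}\label{cor:ms}
If $n^{-1}\le\max p_{ij}\le n^{-\varepsilon}$ and $n\ge n_0(\varepsilon)$, then for every $\tau\ge1$,
\[
\E\,\cE_\tau^2\asymp_\varepsilon\E R_\tau^2+\E S_\tau^2 .
\]
\end{corollary}

For the explicit bound, let $\Delta=\max\{1,\max_i\bar d_i\}$ and
\[
\Lambda=\Delta+\frac{\ell}{\log(e+\ell/\Delta)},\qquad
\Phi_\tau=\min\Big\{\frac1{\sqrt\tau},\ \frac{\sqrt\Lambda}{\tau},\ \frac{1+\sqrt\ell/\tau}{\sqrt{\delta+\tau}}\Big\}.
\]

\begin{theorem}\label{thm:explicit}
For any edge probabilities, $\tau\ge1$ and $1\le r\le n$, with probability at least $1-e^{-r}$ we have both
\begin{equation}\label{eq:explicit}
\cE_\tau\le C\kappa^{1/4}\Phi_\tau
\qquad\text{and}\qquad
\cE_\tau\le\frac{C}{\sqrt\tau}\Big(r+\log\Big(e+\frac d\tau\Big)\Big)^{1/4}.
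\end{equation}
\end{theorem}

\begin{remark}
The second bound implies Theorem \ref{thm:old}. Indeed, \eqref{eq:old} is trivial for $\tau<1$ or $r>n$, because $\cE_\tau\le\min\{2,Cn/\tau\}$; see \eqref{eq:crude}. The first bound shows that if $d\le n^{1-\varepsilon}$ and $\tau\ge\sqrt{\log n}$, then $\cE_\tau\lesssim_\varepsilon(\delta+\tau)^{-1/2}$ with probability at least $1-1/n$. This holds however unequal the expected degrees are.
\end{remark}

We begin the proof with five lemmas. Fix $\tau\ge1$ and drop it from the subscripts. We may assume $\sigma>0$, since otherwise the graph is empty. Put
\[
p=d/n,\qquad \lambda=\log(e/p),\qquad k=\lceil200\ell\rceil,\qquad \nu=\lceil24\sqrt{k/\lambda}\rceil .
\]
Then $\sqrt\nu\lesssim\kappa^{1/4}$, and $pk\lesssim\kappa$ because $p\lambda\le1$. Also let
\[
X_i=d_i-\bar d_i,\qquad \eta_i=\min\{1,|X_i|/w_i\},\qquad H=\operatorname{diag}(\eta_i),\qquad w_*=\delta+\tau .
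\]
Considering $|X_i|\le w_i/2$ and $|X_i|>w_i/2$ separately gives $|u_i-(u_0)_i|\lesssim\eta_i/\sqrt n$. As $\|u\|_2,\|u_0\|_2\le1$ and $\|M\|,\|M_0\|\le n/\tau$, we have
\begin{equation}\label{eq:crude}
S^2\lesssim\frac1n\sum_i\eta_i^2,\qquad \cE+R+S\lesssim\frac n\tau .
\end{equation}

We quote two inequalities. By Finner's inequality \cite{Fin}, if each $f_i\ge0$ depends only on the $i$-th row of $A$, then $\E\prod_if_i\le\prod_i(\E f_i^2)^{1/2}$. Next, let $Y$ be a symmetric $N\times N$ matrix with independent centered entries on and above the diagonal, with $\sum_j\E Y_{ij}^2\le\alpha^2$ and $|Y_{ij}|\le\beta$. By \cite[Corollary 3.12 and Remark 3.13]{BvH},
\begin{equation}\label{eq:bvh}
\PP\{\|Y\|>C(\alpha+\beta\sqrt k)\}\le Ne^{-k}.
\end{equation}

\begin{lemma}\label{lem:deg}
{\rm(a)} Let $\beta_i>0$ with $\beta_i\ge\bar d_i$, let $c_i\ge0$, and put $Z_i=\min\{X_i^2,\beta_i^2\}/\beta_i$. With probability at least $1-e^{-k}$,
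\[
\sum_ic_iZ_i\le16\sum_ic_i+8k\max_ic_i .
\]
{\rm(b)} With probability at least $1-2ne^{-k}$, we have $\|HM_0\|\lesssim\min\{\kappa^{1/4}\sigma,\ \sigma+\sqrt k/w_*\}$.
\end{lemma}

\begin{proof}
(a) Bernstein's inequality gives $\PP\{Z_i\ge z\}\le2e^{-3z/8}$. Hence $\E e^{\theta Z_i}\le e^{16\theta}$ for $0\le\theta\le1/4$. With $\theta_i=c_i/(4\max_jc_j)$, Finner's inequality gives $\E\exp(\frac12\sum\theta_iZ_i)\le\exp(8\sum\theta_i)$. Now apply Markov's inequality.

(b) For $h>0$ write $M_0=M_1+M_2$, where $M_1$ keeps the entries with $p_{ij}/(w_iw_j)\le h$. Take $\beta_i=w_i$, so that $\eta_i^2=Z_i/w_i$. We use Cauchy--Schwarz with $\sum_jp_{ij}\le w_i$, and then (a) for each $j$. With probability at least $1-ne^{-k}$, for all $x$,
\[
\|HM_1x\|_2^2\le\sum_jx_j^2\sum_{i:\,p_{ij}\le hw_iw_j}\frac{p_{ij}Z_i}{w_iw_j}\le(16\sigma^2+8kh)\|x\|_2^2 .
\]
A row of $M_2$ has at most $\sigma^2/h$ nonzero entries, and their squares sum to at most $p\sigma^2$. So the row sums of the symmetric matrix $M_2$, and hence its norm, are at most $\sigma^2\sqrt{p/h}$. Taking $h=\sigma^2\sqrt{p/k}$ gives $\|HM_0\|\lesssim\sigma(1+(pk)^{1/4})$, which is the first bound. Taking $h=w_*^{-2}$ makes $M_2=0$ and gives the second.
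\end{proof}

The set of \emph{low} vertices is $L=\{i:v_i\le w_i/200\}$. Write $w(U)=\sum_{i\in U}w_i$.

\begin{lemma}\label{lem:low}
With probability at least $1-2ne^{-k/10}$, every component $U$ of the graph induced on $L$ has $w(U)\le k$, and every vertex $i$ has at most $10(w_i+k)/w_*$ neighbors in $L$.
\end{lemma}

\begin{proof}
Chernoff's bound gives $\PP\{i\in L\}\le e^{-2w_i/5}$. The event $\{U\subset L\}$ is decreasing. So for any set $T$ of pairs, the inequalities of Harris and Finner give
\begin{equation}\label{eq:harris}
\PP\{T\subset A,\ U\subset L\}\le p(T)e^{-w(U)/5},\qquad p(T):=\prod_{e\in T}p_e .
\end{equation}
Only vertices with $w_i\ge200$ can be low. Let $F_i$ be the sum of $p(T)e^{-w(U)/10}$ over the trees $(U,T)$ on these vertices that are rooted at $i$. Induction on the allowed depth shows $F_i\le1/20$, since
\[
e^{-w_i/10}\prod_j(1+p_{ij}/20)\le e^{-w_i/20}\le1/20 .
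\]
Hence the first claim fails with probability at most $ne^{-k/10}$.

Let $s=\lceil10(w_i+k)/w_*\rceil$. By \eqref{eq:harris}, the probability that $i$ has at least $s$ low neighbors is at most $(ew_i/s)^se^{-sw_*/5}\le e^{-sw_*/10}\le e^{-k}$.
\end{proof}

Let $\cH$ be the set of pairs $ij$ with $\sigma^2w_iw_j\le k^2$. The definition of $\sigma$ gives $\sum_{j:\,ij\in\cH}p_{ij}\le k^2$ for each $i$. Call a graph \emph{thin} if each set of at most $k$ of its edges that lies in $\cH$ is $\nu$-orientable.

\begin{lemma}\label{lem:thin}
The graph $A$ is thin with probability at least $1-e^{-k}$.
\end{lemma}

\begin{proof}
By Hakimi's theorem \cite{Hak}, a graph is $\nu$-orientable if every vertex set $U$ spans at most $\nu|U|$ edges. So if $A$ is not thin, it has a connected subgraph in $\cH$ with some number $s$ of vertices and with more than $\nu s$, but at most $k$, edges. This forces $2\nu<s<k/\nu$. The subgraph contains a spanning tree and $(\nu-1)s$ further edges. There are at most $4^s$ plane trees with $s$ vertices, so the expected number of these configurations is at most
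\[
n(4k^2)^s(esp/\nu)^{(\nu-1)s}.
\]
Here $esp/\nu\le ekp/\nu^2\le e\lambda p/576\le e^{-\lambda/2}$, and $\log(4k^2)\le3\sqrt k\le\nu\lambda/8$. The failure probability is therefore at most
\[
n\sum_{s>2\nu}e^{-\nu\lambda s/8}\le ne^{-\nu^2\lambda/4}\le e^{-k}.\qedhere
\]
\end{proof}

For a symmetric matrix $K$ with zero diagonal, let $K^{\pm}$ be the symmetric matrix obtained by multiplying the entries above the diagonal by independent uniform signs. The next lemma refines Seginer's $\log^{1/4}n$ estimate, since every graph with $k$ edges is $O(\sqrt k)$-orientable. A different bound for the same moments is \cite[Proposition 1.4]{Mel}.

\begin{lemma}\label{lem:trace}
Let $K$ be $N\times N$ with rows of Euclidean norm at most $1$. If every set of at most $k$ edges in its support is $\mu$-orientable, then
\[
\E\operatorname{tr}(K^\pm)^{2k}\le N\big(32(\mu+1)\big)^k.
\]
\end{lemma}

\begin{proof}
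Fix a starting vertex $i_0$. A closed walk contributes only if it traverses each edge $e$ an even number $2m_e$ of times, and then it contributes $\prod_eK_e^{2m_e}$. Here $\sum m_e=k$.

For each such $m=(m_e)$, fix an orientation of its support with out-degrees at most $\mu$. Then redirect the edges of a spanning tree towards $i_0$. The out-degrees are now at most $\mu+1$. Let $x_i$ and $y_i$ be the sums of $m_e$ over the edges directed out of $i$ and into $i$, respectively.

A walk with multiplicities $2m$ leaves $i$ exactly $x_i+y_i$ times. As in the usual count of Euler tours, it is determined by the sequence of exits at each vertex. We sum over the number of traversals of each edge in each direction. The number of walks is at most
\begin{align*}
\prod_i(x_i+y_i)!\prod_e\sum_{s=0}^{2m_e}\frac1{s!\,(2m_e-s)!}
&\le8^k\prod_i\frac{x_i!}{\prod_{e\text{ out of }i}m_e!}\cdot\frac{y_i!}{\prod_{e\text{ into }i}m_e!}\\
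&\le\big(8(\mu+1)\big)^k\prod_i\frac{y_i!}{\prod_{e\text{ into }i}m_e!}.
\end{align*}
The first step uses $4^m/(2m)!\le2^m/m!^2$ and $(x+y)!\le2^{x+y}x!\,y!$.

The last product counts the ways to give each vertex $i$ an ordered list in which the tail of each edge $e$ into $i$ appears $m_e$ times. The lists determine $m$. Because of the spanning tree, a breadth-first search from $i_0$ through the lists reaches the whole support, which has at most $k+1$ vertices. A family of lists is thus determined by its sequence of list lengths and its sequence of $k$ entries, both in search order. There are at most $\binom{2k}k\le4^k$ sequences of lengths.

Fix the lengths. The vertex $i$ whose list contains a given entry $j$ is then determined by the earlier entries, and this entry carries the weight $K_{ij}^2$. Summing over the entries from last to first gives at most $1$. Finally, sum over $i_0$.
\end{proof}

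\begin{lemma}\label{lem:sign}
Let $\Gamma$ be the adjacency matrix of a fixed graph on at most $2n$ vertices. Let $\omega_i>0$ and
\[
q_i\ge\omega_i+\sum_j\Gamma_{ij}/\omega_j .
\]
Call an edge $ij$ heavy if $\omega_i\omega_j\le k$, and suppose that every set of at most $k$ heavy edges is $2\nu$-orientable. Then, with probability at least $1-4ne^{-k}$, the matrix $Y=\Gamma^\pm$ satisfies
\begin{equation}\label{eq:form}
|x^\top Yx|\le C\sqrt\nu\sum_iq_ix_i^2\qquad\text{for all }x.
\end{equation}
\end{lemma}

\begin{proof}
Let $K_{ij}=\Gamma_{ij}/\sqrt{q_iq_j}$. Then $\sum_jK_{ij}^2\le q_i^{-1}\sum_j\Gamma_{ij}/\omega_j\le1$. By Lemma \ref{lem:trace} and Markov's inequality, the heavy part of $K^\pm$ has norm at most $e\sqrt{96\nu}$ with probability at least $1-2ne^{-2k}$. The other entries are at most $k^{-1/2}$, so \eqref{eq:bvh} bounds the norm of the remaining part by $C$.
\end{proof}

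We shall apply this lemma on an enlarged probability space and then average. Write $\E_A$ for conditional expectation given $A$. Suppose that a random matrix $Y$ with $\|Y\|\le n$ and random weights $q_i>0$ satisfy \eqref{eq:form} with probability at least $1-9ne^{-k}$. By Markov's inequality, the conditional probability of failure given $A$ is at most $n^{-3}$, outside an event of probability $9n^4e^{-k}$. Outside that event,
\begin{equation}\label{eq:avg}
|x^\top(\E_AY)x|\le C\sqrt\nu\sum_i(\E_Aq_i)x_i^2+n^{-2}\|x\|_2^2\qquad\text{for all }x .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
First fix $\tau\in[1,n]$. Let $P$ and $Q$ be the coordinate projections onto $L$ and $L^c$, and put $\rho=\kappa^{1/4}(R+\sigma)$.

\textbf{Reduction to three estimates.} We shall prove
\begin{gather}
\|HM_0\|+\|PM_0\|\lesssim\rho,\label{eq:one}\\
|x^\top(A-\bar A)x|\lesssim\rho\sum_i(v_i+w_i)x_i^2\qquad\text{for all }x,\label{eq:two}\\
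\|PM\|\lesssim\rho.\label{eq:three}
\end{gather}
To see that these suffice, let $V=\operatorname{diag}(v_i)$ and $J=Q\operatorname{diag}(\sqrt{w_i/v_i})$. The decomposition of \cite{CHL,LLV}, restricted to $L^c$, reads
\begin{equation}\label{eq:dec}
Q(M-M_0)Q=QV^{-1/2}(A-\bar A)V^{-1/2}Q+(J-Q)M_0J+QM_0(J-Q).
\end{equation}
Off $L$ we have $w_i\le200v_i$. Hence $\|J\|\le\sqrt{200}$ and $|J_{ii}-Q_{ii}|\lesssim\eta_i$. By \eqref{eq:one} and \eqref{eq:two}, the matrix \eqref{eq:dec} has norm $O(\rho)$. The rest of $M-M_0$ has norm at most $2\|PM\|+2\|PM_0\|$. This gives \eqref{eq:upper}.

Estimate \eqref{eq:one} follows from Lemma \ref{lem:deg}(b), because $\eta_i\ge1/2$ on $L$.

If $R+\sigma<1/(2n^2)$, then $v_i,w_i\le2n$ forces $A=0$ and $p_{ij}\le n^{-2}$. The Hilbert--Schmidt norm of $M_0$ is then at most $\sigma$, and all three estimates hold. Otherwise, some power of two $t\in[1/(2n^2),1]$ satisfies $\max\{R,\sigma\}\le t\le2(R+\sigma)$. There are at most $2n$ candidates for $t$, and we take a union bound over them. So we fix a deterministic candidate $t\ge\sigma$. It suffices to prove \eqref{eq:two} and \eqref{eq:three} on the event $R\le t$, with $\sqrt\nu\,t$ in place of $\rho$. The last term of \eqref{eq:avg} is harmless, since $n^{-2}\le2t$.

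\textbf{Bounding $A-\bar A$.} Let $A'$ be an independent copy of $A$, with degrees $d_i'$. Put $Y=A-A'$ and
\[
\omega_i=t(w_i+d_i+d_i'),\qquad q_i=\omega_i+\sum_j(A_{ij}+A_{ij}')/\omega_j .
\]
Given $A+A'$, these weights are fixed and $Y$ is a randomly signed graph. Its heavy edges lie in $\cH$, because $t\ge\sigma$. The hypothesis of Lemma \ref{lem:sign} depends only on $A+A'$, and it holds whenever $A$ and $A'$ are both thin. Thus \eqref{eq:avg} applies. We have $\E_AY=A-\bar A$, and when $R\le t$,
\[
\E_Aq_i\le t(2w_i+d_i)+\frac1t\sum_j\Big(\frac{A_{ij}}{v_j}+\frac{p_{ij}}{w_j}\Big)
\le t(2w_i+d_i)+\frac{R^2v_i+\sigma^2w_i}t\le3t(v_i+w_i).
\]
This proves \eqref{eq:two}.

\textbf{Bounding $PMP$.} By Lemma \ref{lem:low}, each component of the graph induced on $L$ has at most $k$ edges. These edges lie in $\cH$, since $\sigma\le1$ and $w_i\le k$ on $L$. By Lemma \ref{lem:thin}, we can write $PMP=T+T^\top$, where $T$ has at most $\nu$ nonzero entries per row and columns of norm at most $R$. Cauchy--Schwarz gives $\|T\|\le\sqrt\nu R$.

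\textbf{Resampling at low vertices.} It remains to bound $PMQ$. An independent copy of $A$ would give a low vertex about $w_i$ edges, whereas we need a weight of order $tv_i$. We therefore move its existing edges instead.

Make the following choices independently for all pairs, and independently of $A$. Retain the pair with probability $1/2$, and choose one of its endpoints uniformly as its \emph{owner}. If the owner $i$ belongs to
\[
I_0=\{i:200\tau\le w_i\le k\},
\]
put the pair into one of $m_i=\lceil w_i/40\rceil$ boxes of $i$, chosen uniformly. By Lemma \ref{lem:low}, $L\subset I_0$ outside an exceptional event.

Let $G$ consist of the retained edges of $A$. Call a box \emph{active} if it contains exactly one edge of $G$ and the sum of $p_e$ over all its pairs is at least $4$. Let $\mathcal F$ be generated by the owners, the boxes, the set of active boxes, and the restriction of $G$ to pairs outside active boxes. Given $\mathcal F$, the edges of $G$ in the active boxes are independent. Within a box, the pair $e$ is the edge with probability $\pi_e$ proportional to $p_e/(2-p_e)$. In particular,
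\[
\pi_e\le p_e/2\le1/2 .
\]
Form $G'$ by redrawing the edge of every active box independently from this law. Then $G'$ has the same distribution as $G$.

Set $B_{ij}=1$ if $i$ owns $ij$ and $ij\in G\setminus G'$, and $B_{ij}=0$ otherwise. Define $B'$ in the same way from $G'\setminus G$. Let $o_i$ be the number of edges owned by $i$, which is the same in $G$ and $G'$. Let $g_j,g_j'$ be the degrees in $G,G'$. On two copies $\{i\}$ and $\{j^*\}$ of the vertex set, define
\begin{gather*}
Y=\begin{pmatrix}0&B-B'\\(B-B')^\top&0\end{pmatrix},\qquad
\omega_i=t(o_i+\tau),\qquad\omega_{j^*}=t(w_j+g_j+g_j'),\\
q_i=\omega_i+\sum_j\frac{B_{ij}+B_{ij}'}{\omega_{j^*}},\qquad
q_{j^*}=\omega_{j^*}+\sum_i\frac{B_{ij}+B_{ij}'}{\omega_i}.
\end{gather*}

Condition on $\mathcal F$ and $G+G'$. This fixes the weights. Each box whose edge moved has two candidate pairs, and independent fair coins decide which candidate belongs to $G$. Order the candidates lexicographically. Then $Y$ is the sum of two randomly signed graphs, formed by the first and by the second candidates.

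A heavy edge $ij^*$ has $t^2w_j\le k$ and $w_i\le k$, so $ij\in\cH$. Distinct edges $ij^*$ come from distinct pairs, so orientations lift from $G\cup G'$. Both $G$ and $G'$ are thin with probability at least $1-2e^{-k}$. Applying Lemma \ref{lem:sign} to each of the two graphs, we obtain \eqref{eq:avg} for $Y$.

\textbf{Bounding $PMQ$.} We now estimate the conditional expectations in \eqref{eq:avg}. First,
\begin{equation}\label{eq:B}
\E_AB_{ij}\ge A_{ij}/16\qquad\text{for }i\in L\cap I_0 .
\end{equation}
Indeed, an edge $ij$ is retained and owned by $i$ with probability $1/4$. Every other pair at $i$ joins its box independently with probability $1/(2m_i)\in[16/w_i,20/w_i]$. The sum of $p_e$ over the pairs that join has mean at least $15$ and variance at most its mean. By Chebyshev's inequality, it is below $4$ with probability at most $1/8$. Another edge of $A$ joins with probability at most $20d_i/w_i\le1/10$. If neither happens, the box is active, and its edge moves with probability at least $1/2$. This proves \eqref{eq:B}.

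Next, let $o_i^-\le\min\{o_i,d_i\}$ count the edges of $G$ other than $ij$ that are owned by $i$. For $B_{ij}'=1$, the pair $ij$ must enter a box containing one of them and then be drawn. Given $A$ and the initial choices for the other pairs, this has probability at most $p_{ij}\min\{1,20o_i^-/w_i\}$. Hence
\begin{equation}\label{eq:Bprime}
\E_AB_{ij}'\le p_{ij}\min\Big\{1,\frac{20d_i}{w_i}\Big\},\qquad
\E_A\frac{B_{ij}'}{o_i+\tau}\le\frac{20p_{ij}}{w_i}.
\end{equation}

Finally, if $Z\sim\operatorname{Bin}(m-1,\gamma)$ with $\gamma\ge1/4$, then $\E(1+Z+\tau)^{-1}\le\min\{1/\tau,4/m\}\le5/(m+\tau)$. Condition on the edge $ij$ being retained and owned by $i$, and apply this to $o_i-1$ and to $g_j-1$. We get
\begin{equation}\label{eq:inv}
\E_A\frac{B_{ij}}{o_i+\tau}\le\frac{5A_{ij}}{v_i},\qquad
\E_A\frac{B_{ij}}{w_j+g_j}\le\frac{5A_{ij}}{v_j}.
\end{equation}

Moves in the boxes of $j$ preserve its degree, so $g_j'\le d_j+\sum_iB_{ij}'$. When $R\le t$, \eqref{eq:Bprime} and \eqref{eq:inv} therefore give
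\begin{align*}
\E_Aq_i&\le tv_i+(5R^2v_i+20\sigma^2d_i)/t\lesssim tv_i,\\
\E_Aq_{j^*}&\le2t(w_j+d_j)+(5R^2v_j+20\sigma^2w_j)/t\lesssim t(v_j+w_j).
\end{align*}
Let $x,y$ be nonnegative unit vectors supported on $L$ and $L^c$, respectively. Apply \eqref{eq:avg} to $(V^{-1/2}x,V^{-1/2}y)$, and use \eqref{eq:B} and \eqref{eq:Bprime}:
\[
x^\top My\lesssim\sqrt\nu\,t+\sum_{i,j}\frac{p_{ij}d_i}{w_i\sqrt{v_iv_j}}x_iy_j\le\sqrt\nu\,t+x^\top M_0y .
\]
The last step uses $d_i\le v_i\le w_i/200$ and $v_j\ge w_j/200$. Since $M$ has nonnegative entries, $\|PMQ\|\lesssim\sqrt\nu\,t+\|PM_0\|$. Together with \eqref{eq:one} and the bound on $PMP$, this proves \eqref{eq:three}.

\textbf{Uniformity in $\tau$.} Take a union bound over the powers of two in $[1,n]$. Given any $\tau\ge1$, let $\tau'$ be the largest of them not exceeding $\tau$, and let $\theta=\tau/\tau'$. Since all degrees are at most $n$,
\[
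\tfrac13\theta v_i(\tau')\le v_i(\tau)\le\theta v_i(\tau'),
\]
and the same holds for $w_i$. So passing from $\tau'$ to $\tau$ multiplies $R$, $\sigma$ and the entries of $M,M_0$ by factors in $[1/\theta,3/\theta]$. It does not increase $\eta_i$, and it preserves the inequality $w_i\le200v_i$. Thus \eqref{eq:one}--\eqref{eq:three} hold at $\tau$ with the set $L$ defined at $\tau'$. The reduction above then gives \eqref{eq:upper}.

\textbf{The lower bound.} By Bernstein's inequality, $d_i\le2\bar d_i+3k$ for all $i$ with probability at least $1-ne^{-k}$. Then $v_i/w_i\le5k$ and $\frac\tau n(v_i/w_i-1)\le d_i/n\le5pk$ for all $\tau\ge1$. For an edge $ij$, put $\gamma=\sqrt{v_iv_j/(w_iw_j)}$. The $ij$ entry of $\cL(\E A_\tau)-\cL(A_\tau)$ equals
\[
\frac{1-p_{ij}\gamma-\frac\tau n(\gamma-1)}{\sqrt{v_iv_j}}\ge\frac{1-10pk}{\sqrt{v_iv_j}}.
\]
The spectral norm dominates each row norm, so \eqref{eq:lower} follows when $pk\le1/20$.

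All the exceptional events together have probability at most $50n^6e^{-k/10}\le e^{-r}/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ms}]
Given $A_{ij}=1$, the variables $v_i,v_j$ are independent, with means at most $2w_i,2w_j$. Jensen's inequality therefore gives $\sigma^2\le4\E R^2$. Apply Theorem \ref{thm:main} with $r=6\log n$, so that $\kappa\le7/\varepsilon$. Since $\max p_{ij}\ge1/n$, we have $\sigma^2\ge1/(4n^3\tau^2)$. By \eqref{eq:crude}, the exceptional event contributes $O(\sigma^2/n)$ to each second moment.

The upper bound now follows from \eqref{eq:upper}. By \eqref{eq:lower}, $\E R^2\le4\E\cE^2+C\sigma^2/n$. Hence $\sigma^2\lesssim\E R^2\lesssim\E\cE^2$ for large $n$. Using \eqref{eq:upper} again gives $\E S^2\lesssim_\varepsilon\E\cE^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Chernoff's bound $\PP\{d_i\ge s\}\le(e\Delta/s)^s$ shows that $\max_id_i\le C_0\Lambda$ with probability at least $1-ne^{-k}$, for an absolute constant $C_0\ge1$. Apply Lemma \ref{lem:deg}(a) with $\beta_i=\min\{w_i,C_0\Lambda\}$ and $c_i=1$. Then $\eta_i^2=\beta_iZ_i/w_i^2$, and $\sum_iZ_i\lesssim n$ because $r\le n$. By \eqref{eq:crude} and the definition of $\sigma$,
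\begin{equation}\label{eq:S}
S^2+\sigma^2\lesssim\min\{1/w_*,\ \Lambda/w_*^2\}\le\Phi^2 .
\end{equation}
Clearly $R^2\le\min\{1/\tau,C_0\Lambda/\tau^2\}$. On the event of Lemma \ref{lem:low}, every vertex has $w_i\le\max\{200v_i,k\}$. It therefore has $O((v_i+k)/w_*)$ low neighbors. Separating these from the other neighbors,
\[
\sum_j\frac{A_{ij}}{v_iv_j}\le\frac{200}{w_*}+\frac{C(v_i+k)}{w_*v_i\tau}\lesssim\frac{1+\ell/\tau^2}{w_*}.
\]
So $R\lesssim\Phi$, and \eqref{eq:upper} gives the first bound in \eqref{eq:explicit}.

For the second bound, suppose first that $\tau>k$. Then $L$ is empty by Lemma \ref{lem:low}. Apply \eqref{eq:bvh} to the matrix with entries $(A_{ij}-p_{ij})/\sqrt{w_iw_j}$. With \eqref{eq:dec}, Lemma \ref{lem:deg}(b) and \eqref{eq:S}, this gives $\cE\lesssim S+\sigma+\sqrt k/w_*\lesssim\tau^{-1/2}$.

If $\tau\le k$, it suffices to check that $\kappa\lesssim r+\log(e+d/\tau)$. When $d\le\sqrt n$ or $r\ge\log n$, we have $\kappa\le3r$. Otherwise $d/\tau\gtrsim\sqrt n/\log n$, and $\kappa\le2\log n\lesssim\log(e+d/\tau)$.

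The exceptional events added in this proof have total probability at most $7ne^{-k/10}\le e^{-r}/2$.
\end{proof}

We apply the result to community detection. In the stochastic block model $G(n,\frac an,\frac bn)$ there are two communities of size $n/2$. The edge probability is $a/n$ inside a community and $b/n$ between them. Let $\xi$ and $\xi_0$ be unit eigenvectors for the second smallest eigenvalues of $\cL(A_\tau)$ and $\cL(\E A_\tau)$. The signs of $\xi_0$ give the communities. The guarantees in \cite{CHL,LLV} take $\tau\asymp a+b$. The same accuracy holds with much less regularization when $a+b\gg\sqrt{\log n}$.

\begin{corollary}
Let $n\ge4$, $1\le b<a\le\min\{3b,n^{1-\varepsilon}\}$ and $\min\{a+b,\sqrt{\log n}\}\le\tau\le a+b$. With probability at least $1-1/n$,
\[
\min_{\pm}\|\xi\pm\xi_0\|_2\lesssim_\varepsilon\frac{\sqrt{a+b}}{a-b}.
\]
\end{corollary}

\begin{proof}
Theorem \ref{thm:explicit} with $r=\log n$ gives $\cE_\tau\lesssim_\varepsilon(a+b)^{-1/2}$. The second eigenvalue of $\cL(\E A_\tau)$ is simple, at distances $(b+\tau)/w_*$ and $(a-b)/(2w_*)$ from the others. Both distances are at least $g=(a-b)/(4(a+b))$. The Davis--Kahan theorem in the form of \cite{YWS} bounds the left side by $2^{3/2}\cE_\tau/g$.
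\end{proof}

\section{Exact rates and optimality}

\subsection{The rate for homogeneous graphs}

For $G(n,d/n)$ we can evaluate $R_\tau$. This shows that each of the three terms in $\Phi_\tau$ is needed. In this subsection $r=\log n$, so that $\Lambda\asymp d+\log n/\log(e+d^{-1}\log n)$.

\begin{theorem}\label{thm:hom}
Fix $\varepsilon\in(0,\frac12)$, and let $d$ and $\tau\ge1$ depend on $n$. With high probability, the graph $G(n,d/n)$ satisfies
\[
\cE_\tau\asymp_\varepsilon
\begin{cases}
\displaystyle\min\Big\{\frac1{\sqrt\tau},\ \frac{\sqrt\Lambda}\tau,\ \frac{1+\sqrt{\log n}/\tau}{\sqrt{d+\tau}}\Big\}&\text{if }1\le d\le(\frac12-\varepsilon)\log n,\\[3mm]
\displaystyle\frac{\sqrt d}{d+\tau}&\text{if }(\frac12+\varepsilon)\log n\le d\le n^{1-\varepsilon}.
\end{cases}
\]
\end{theorem}

\begin{remark}
In the first range, $\cE_\tau=O(d^{-1/2})$ with high probability if and only if $\tau$ is at least of order $\min\{d,\sqrt{\log n}\}$. The transition at $\frac12\log n$, and the separation of low degree vertices above it, are those found in \cite{HKP} without regularization. We give no explicit formula in the window between the two ranges, although Theorem \ref{thm:main} applies there.
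\end{remark}

\begin{proof}
\textbf{Upper bounds.} The first case is Theorem \ref{thm:explicit}. In the second case $\Lambda\asymp d$. By \eqref{eq:upper} and \eqref{eq:S}, it suffices to bound $R$.

By Chernoff's bound, there is $\gamma=\gamma(\varepsilon)\in(0,1)$ such that $\PP\{\operatorname{Bin}(n-3,p)\le\gamma d\}\le e^{-(1-\varepsilon)d}$ for large $n$. Call $i$ \emph{small} if $d_i\le\gamma d$. The expected number of pairs of small vertices within distance two is at most $n(d+d^2)e^{-2(1-\varepsilon)d}=o(1)$. So, with high probability, small vertices have no small neighbor, other vertices have at most one, and all degrees are $O(d)$. Hence
\[
R^2\lesssim_\varepsilon\frac d{(d+\tau)^2}+\frac1{\tau(d+\tau)}\lesssim\frac d{(d+\tau)^2}.
\]

For the lower bounds, by \eqref{eq:lower} it suffices to find a row of $M$ with large norm.

\textbf{A large degree with ordinary neighbors.} Suppose $d\le\frac12\log n$. Then
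\begin{equation}\label{eq:Lam}
\Lambda\to\infty,\qquad\Lambda\log(e+\Lambda/d)\lesssim\log n .
\end{equation}
Fix a set $U$ of $\lfloor n^{1/3}\rfloor$ vertices. With high probability no two of them are within distance two. Split $U^c$ into $s=\lceil c\Lambda\rceil$ groups of size at least $n/(2s)$. A vertex of $U$ has a neighbor in every group with probability at least $(1+2s/d)^{-s}$. By \eqref{eq:Lam}, this exceeds $n^{-1/4}$ if $c$ is small. These events are independent, so with high probability some $i\in U$ has $d_i\ge c\Lambda$; take the first one. If $d>\frac12\log n$, the same conclusion holds with $U=\{1\}$.

Condition on the edges meeting $U$. The number of edges inside $U^c$ that meet the neighborhood of $i$ is binomial with mean at most $d_id$. With high probability it is at most $2d_id$, and then $\sum_jA_{ij}v_j\le d_i(5d+\tau)$. By convexity,
\begin{equation}\label{eq:hub}
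R^2\ge\frac{d_i}{(d_i+\tau)(5d+\tau)}\gtrsim\frac\Lambda{(\Lambda+\tau)(d+\tau)}.
\end{equation}
This settles the second case, and the first case when $\tau\ge d$.

\textbf{An isolated star.} Let $\tau\le d\le(\frac12-\varepsilon)\log n$ and
\[
s=\max\big\{1,\lfloor c\min\{\Lambda,d^{-1}\log n\}\rfloor\big\}.
\]
The number $N$ of components that are stars with $s$ edges satisfies $\E N\gtrsim n(d/2s)^se^{-(s+1)d}$. This tends to infinity. For $s=1$, use the bound on $d$; for $s\ge2$, use \eqref{eq:Lam} with $c$ small. Distinct components are disjoint, so
\[
\E N^2\le\E N+(1-p)^{-(s+1)^2}(\E N)^2=(1+o(1))(\E N)^2 .
\]
Thus such a star exists with high probability. Its center gives $R^2\ge s/((s+\tau)(1+\tau))$. Also $R^2\gtrsim1/d$ by \eqref{eq:hub}. Therefore
\[
R^2\gtrsim\frac1d+\frac{\min\{\tau,\Lambda,d^{-1}\log n\}}{\tau^2}\gtrsim\Phi_\tau^2 .\qedhere
\]
\end{proof}

\subsection{The factor $\kappa^{1/4}$ is necessary}

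We adapt Seginer's block diagonal example \cite{Seg}. It shows that the comparison in Corollary \ref{cor:ms} cannot hold with a constant factor once $\max p_{ij}$ is allowed to be $n^{-o(1)}$. With $p=1/2$, it also shows that the power $1/4$ of the logarithm in \eqref{eq:explicit} cannot be lowered.

\begin{proposition}
Let $r=1$, and let $p=p_n\le1/2$ satisfy $\kappa=(1+\log n)/\log(e/p)\to\infty$. There are models with $\max p_{ij}=p$ and parameters $\tau\asymp\sqrt\kappa$ such that, with high probability,
\[
\cE_\tau\gtrsim1\gtrsim\kappa^{1/4}(R_\tau+S_\tau+\sigma_\tau).
\]
\end{proposition}

\begin{proof}
Let $\tau=s=\lfloor\sqrt\kappa/2\rfloor$. Take $\lfloor n/s\rfloor$ disjoint blocks of $s$ vertices, with edge probability $p$ inside blocks and $0$ elsewhere. Each block is complete with probability at least $(en)^{-1/8}$, so with high probability some block is complete. Its normalized indicator vector $x$ satisfies
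\[
x^\top Mx=\frac{s-1}{2s-1}\to\frac12,\qquad x^\top M_0x\le\frac13 .
\]
On the other hand, $R,\sigma\le s^{-1/2}$, and $S\lesssim s^{-1/2}$ with high probability by \eqref{eq:S}. Since $\cE\ge\|M-M_0\|-S$, the claim follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADK} J. Alt, R. Ducatez and A. Knowles, Extremal eigenvalues of critical Erd\H{o}s--R\'enyi graphs, \emph{Ann. Probab.} 49 (2021).

\bibitem{BvH} A. S. Bandeira and R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, \emph{Ann. Probab.} 44 (2016).

\bibitem{BBK} F. Benaych-Georges, C. Bordenave and A. Knowles, Spectral radii of sparse random matrices, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56 (2020).

\bibitem{CHL} Y. Chen, X. Hu and P. Li, On concentration inequality of the Laplacian matrix of Erd\H{o}s--R\'enyi graphs, arXiv:2502.02248.

\bibitem{Fin} H. Finner, A generalization of H\"older's inequality and some probability inequalities, \emph{Ann. Probab.} 20 (1992).

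\bibitem{Hak} S. L. Hakimi, On the degrees of the vertices of a directed graph, \emph{J. Franklin Inst.} 279 (1965).

\bibitem{HKP} C. Hoffman, M. Kahle and E. Paquette, Spectral gaps of random graphs and applications, arXiv:1201.0425.

\bibitem{JY} A. Joseph and B. Yu, Impact of regularization on spectral clustering, \emph{Ann. Statist.} 44 (2016).

\bibitem{LvHY} R. Lata{\l}a, R. van Handel and P. Youssef, The dimension-free structure of nonhomogeneous random matrices, \emph{Invent. Math.} 214 (2018).

\bibitem{LLV} C. M. Le, E. Levina and R. Vershynin, Concentration and regularization of random graphs, \emph{Random Structures Algorithms} 51 (2017).

\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, \emph{Proc. Conference on Learning Theory} (2015).

\bibitem{Mel} R. Meller, Two-sided estimates for the spectral norm of matrices with independent entries, arXiv:2612.28522.

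\bibitem{Oli} R. I. Oliveira, Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges, arXiv:0911.0600.

\bibitem{QR} T. Qin and K. Rohe, Regularized spectral clustering under the degree-corrected stochastic blockmodel, \emph{Adv. Neural Inf. Process. Syst.} 26 (2013).

\bibitem{Seg} Y. Seginer, The expected norm of random matrices, \emph{Combin. Probab. Comput.} 9 (2000).

\bibitem{YWS} Y. Yu, T. Wang and R. J. Samworth, A useful variant of the Davis--Kahan theorem for statisticians, \emph{Biometrika} 102 (2015).

\end{thebibliography}

\end{document}
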